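# Spurious identifiability of the range under Vecchia approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of a Matérn Gaussian process (GP) cannot be estimated consistently on a bounded domain in two or three dimensions. We ask whether the nearest-neighbor Vecchia likelihood retains this uncertainty, and show that for fractional smoothness it does not. Unless the conditioning sets grow polynomially with the data size $n$, confidence and credible sets for the range shrink to length zero, and their average coverage tends to zero. This happens with and without boundary conditioning. With boundary conditioning and half-integer smoothness $\nu$ in the plane, the threshold is exactly $n^{1/(2\nu+3)}$ neighbors: above it, the Vecchia profile likelihood agrees asymptotically with the exact one. For the exponential covariance, we also identify the random value at which the Vecchia likelihood concentrates.

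## 1 Introduction

Gaussian processes (GPs) with Matérn covariance are a standard model for spatial data (Stein, 1999). In at most three dimensions, dense observations on a bounded domain determine only one combination of the variance and the range, the microergodic parameter (Zhang, 2004). The range is nevertheless routinely estimated, with good reason (Kaufman and Shaby, 2013). Exact inference reflects how little the data say about it: its posterior does not in general contract (Li, 2022).

For large datasets, the likelihood is often replaced by the approximation of Vecchia (1988), in which each observation is conditioned on only $m$ earlier ones (Datta et al., 2016; Katzfuss and Guinness, 2021). A standard choice is maximin ordering with nearest-neighbor conditioning (Guinness, 2018). The result is a proper density, so it is used directly for likelihood-ratio and Bayesian inference.

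Existing theory concerns approximation error and identifiable parameters. Schäfer et al. (2021) bounded the Kullback–Leibler (KL) divergence for Green's functions of elliptic differential operators. Building on this, Kang et al. (2024) studied the equivalence of Vecchia and exact inference for $m$ of order $\log^d n$ under boundary conditioning, and conjectured that this guideline applies more widely. For the Matérn class, their spectral assumption requires $\nu+d/2$ to be an integer, and their identifiability assumption excludes joint estimation of variance and range. Zhang et al. (2024) treated the microergodic parameter with the range held fixed. Closest to our work are Stein et al. (2004) and Bachoc and Lagnoux (2020). The former advocated the robust information measure and showed by examples that distant conditioning points can help. The latter found slow rates and non-Gaussian limits for composite-likelihood estimators of the microergodic parameter on the line. To our knowledge, no earlier work determines what the Vecchia likelihood says about a parameter that the data cannot identify.

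We show that it claims to know such a parameter exactly. Each Vecchia residual retains a small multiple of the local value or derivatives of the field. The approximation treats the residuals as independent, and so counts the same large-scale information many times. We determine how many neighbors are needed to prevent this.

Section 2 introduces the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Matérn GP and Vecchia approximation

Let $\mathcal X\subset\mathbb R^d$ be open, fix the smoothness $\nu>0$, and put $s=\nu+d/2$. For an inverse range $\alpha>0$, let $L_\alpha=(\alpha^2-\Delta)^s$, and equip $H^s(\mathbb R^d)$ with the inner product $\langle u,v\rangle_\alpha=\int vL_\alpha u$. Let $H_0$ be the subspace of functions that vanish outside $\mathcal X$. We write $K_\alpha$ for the reproducing kernel of $H$, in two cases.

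- *Without boundary conditioning*, $H=H^s(\mathbb R^d)$, and $K_\alpha$ is the stationary Matérn covariance.
- *With boundary conditioning*, $H=H_0$, and $K_\alpha$ is that covariance conditional on the process vanishing outside $\mathcal X$, as in Kang et al. (2024).

Let $P_{\sigma^2,\alpha}$ be the law on $\mathcal X$ of $y\sim\mathcal{GP}(0,\sigma^2K_\alpha)$. In this parametrization, $\sigma^2$ is the microergodic parameter. We observe $y_i=y(x_i)$ at $x_1,\dots,x_n\in\mathcal X$ under $P_0=P_{\sigma_0^2,\alpha_0}$.

The Vecchia likelihood is $\prod_i p_{\sigma^2,\alpha}(y_i\mid y_{g(i)})$, where $g(i)$ indexes the $\min(m,i-1)$ earlier inputs nearest to $x_i$. Let $e_i^\alpha=y_i-\mathbb E_\alpha[y_i\mid y_{g(i)}]$, and let $\sigma^2v_i^\alpha$ be its variance under $P_{\sigma^2,\alpha}$. Maximizing over $\sigma^2$ gives, up to a constant, the profile log-likelihood

$$\hat\ell(\alpha)=-\frac n2\log\hat\sigma^2(\alpha)-\frac12\sum_{i=1}^n\log v_i^\alpha,\qquad \hat\sigma^2(\alpha)=\frac1n\sum_{i=1}^n\frac{(e_i^\alpha)^2}{v_i^\alpha}.$$

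The exact profile log-likelihood $\ell$ is the case $m=n-1$.

Let $\alpha$ vary over a set $\mathcal A$. For a fixed cut-off $c>0$, the *likelihood-ratio set* is $\{\alpha\in\mathcal A:\hat\ell(\alpha)\ge\max\hat\ell-c\}$. For Bayesian inference, we take the prior $d\sigma^2/\sigma^2$ and a prior density for $\alpha$ that is bounded away from zero and infinity. The posterior density of $\alpha$ is then proportional to its prior density times $e^{\hat\ell}$. A *credible set* is a highest-density set of fixed level less than one.

## 3 Asymptotic properties of Vecchia inference on the range

We first treat GPs with boundary conditioning, and then stationary GPs. Both parts use the following assumptions.

- **(A1)** Regular domain: $\mathcal X$ is a bounded Lipschitz domain, and $d\in\{2,3\}$.
- **(A2)** Regular ordered locations: There is $c_0>0$ such that, for all $i\le n$, the points of $\mathcal S_i=\{x_1,\dots,x_i\}$ are at least $c_0i^{-1/d}$ apart, and every point of $\mathcal X$ is within $i^{-1/d}/c_0$ of $\mathcal S_i$.
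- **(A3)** Fractional smoothness: Neither $\nu$ nor $\nu+d/2$ is an integer.
- **(A4)** Compact parameter space: $\mathcal A\subset(0,\infty)$ is a compact interval of positive length that contains $\alpha_0$.

The inputs may depend on $n$. Assumption (A2) holds for every maximin ordering of a grid or other quasi-uniform design. In the plane, (A3) allows every non-integer $\nu$. The results are stated in terms of

$$b_1=\operatorname{dist}(\nu,\mathbb Z),\qquad b_2=\operatorname{dist}(\nu,2\mathbb Z),\qquad \kappa(b)=\frac{d-2b}{2(d+\nu-b)}.$$

Since $b_1\le b_2<1$, both $\kappa(b_1)$ and $\kappa(b_2)$ are positive.

### 3.1 GPs with boundary conditioning

**Proposition 1** (Spurious identifiability). *Assume (A1)–(A4) and boundary conditioning. There is a constant $m_0$ such that the following holds if $m\ge m_0$ and $m=o(n^{\kappa(b_2)})$. Let $C_n$ be a Vecchia likelihood-ratio set or credible set. Then the Lebesgue measure of $C_n$ tends to zero in $P_0$-probability, and*

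$$\int_{\mathcal A}P_{\sigma_0^2,\alpha}(\alpha\in C_n)\,d\alpha\to0 .$$

Proposition 1 covers every sufficiently large fixed $m$ and every polylogarithmically growing $m$. In these regimes, more data make the reported uncertainty vanish, although they cannot determine the range.

**Proposition 2** (Recovery of exact inference). *Assume (A1)–(A4) and boundary conditioning. If $m/n^{\kappa(b_1)}\to\infty$, then in $P_0$-probability,*

$$\sup_{\alpha\in\mathcal A}\big|\{\hat\ell(\alpha)-\hat\ell(\alpha_0)\}-\{\ell(\alpha)-\ell(\alpha_0)\}\big|\to0 .$$

*The Vecchia and exact posteriors of $\alpha$ merge in total variation, and the length of the likelihood-ratio set is bounded away from zero in probability.*

The two thresholds coincide whenever $b_2\le1/2$. This includes all $\nu\le 1/2$ allowed by (A3). It also includes every half-integer $\nu$ in the plane, where the transition is at

$$m\asymp n^{1/(2\nu+3)}.$$

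For $\nu=1/2$, $3/2$ and $5/2$, this is $n^{1/4}$, $n^{1/6}$ and $n^{1/8}$.

The proof of Proposition 2 also gives its conclusion, without (A3), whenever $m\to\infty$ and the KL divergence of the Vecchia approximation vanishes uniformly in $\alpha$. For integer $s$, that is the regime of Schäfer et al. (2021) and Kang et al. (2024). Proposition 1 shows that their polylogarithmic guideline does not extend to fractional $s$, even with boundary conditioning.

### 3.2 GPs without boundary conditioning

**Proposition 3** (Spurious identifiability for stationary GPs). *Proposition 1 also holds without boundary conditioning.*

We can say more for the exponential covariance $K_\alpha(x,x')=e^{-\alpha|x-x'|}/(2\pi\alpha)$ in the plane. With $m$ of order $\log^2n$, this is the model in the simulations of Kang et al. (2024).

**Proposition 4** (Location of the spurious maximum). *Assume (A1), (A2) and (A4), with $d=2$, $\nu=1/2$ and no boundary conditioning. Let $m\to\infty$ with $m=n^{o(1)}$. There are a constant $c>0$, numbers $W_n$ with $cn^{1/2}m^{-2}\le W_n\le n^{1/2+o(1)}$, and non-random weights $\omega_i\ge0$ summing to one, such that*

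$$\hat\ell(\alpha)-\hat\ell(\alpha_0)=W_n\Big\{\frac{\alpha-\alpha_0}{2\pi}-\frac{(\alpha^2-\alpha_0^2)Y_n}{2\sigma_0^2}+o_{P_0}(1)\Big\},\qquad Y_n=\sum_{i=1}^n\omega_iy_i^2,$$

*uniformly on $\mathcal A$. The likelihood-ratio set $C_n$ lies within $o_{P_0}(1)$ of the point of $\mathcal A$ nearest to $\sigma_0^2/(2\pi Y_n)$. For every $\alpha_0$ in the interior of $\mathcal A$, $P_0(\alpha_0\in C_n)\to0$.*

Thus the Vecchia likelihood equates the marginal variance $\sigma^2/(2\pi\alpha)$ with a spatial average of $y^2$, as if that average obeyed a law of large numbers. On a bounded domain, the average stays random.

## 4 Discussion

We have shown that nearest-neighbor conditioning can turn an unidentifiable parameter into an apparently known one, and that preventing this takes polynomially many neighbors. In Proposition 4, the curvature of the log-likelihood is of order $W_n$, while the variance of the score is of order $W_n^2$. This supports the use of the robust information measure of Stein et al. (2004) in place of the curvature.

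Our results have several limits. Proposition 2 is proved only with boundary conditioning, and it leaves a gap when $b_2>1/2$. Outside Proposition 4, coverage is averaged over $\alpha$. We have not treated integer $\nu$, a nugget or an unknown mean, and we have not measured the effect at finite sample sizes.

# Supplementary Material

## S1 Proofs

### Notation and standard facts

Unless stated otherwise, constants in $\lesssim$ depend only on $\mathcal X,\nu,\mathcal A,c_0$, and $m$ exceeds a constant of this kind. Norms and inner products without subscripts use $\alpha$. For a functional $\mu$, $K_\alpha\mu\in H$ denotes its representer. Let $k=\lfloor\nu\rfloor$, and let $2p\in\{k,k+1\}$ be the even integer nearest to $\nu$. Note that $k+1<s$ and $k+2<2s$.

Let $t(x)=\operatorname{dist}(x,\mathcal X^c)$ with boundary conditioning, and $t(x)=1$ without. Write $B_r=B(0,r)$ and $\|f\|_{x,r}=\|f(x+r\,\cdot)\|_{H^s(B_2)}$. We use five standard facts.

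**(F1)** *Sobolev embedding.* The degree-$k$ Taylor polynomial $q_x$ of $f\in H$ at $x$ satisfies $|f(z)-q_x(z)|\lesssim|z-x|^\nu\|f\|$. For any polynomial $q$ of degree at most $k$, $\|f-q\|_{x,r}\lesssim\sup_{B(x,2r)}|f-q|+r^\nu\|f\|$. Hence $|\partial^\gamma f(x)|\lesssim t(x)^{\nu-|\gamma|}\|f\|$ for $|\gamma|\le k$, and $\|f\|_{x,r}\lesssim(t(x)+r)^\nu\|f\|$.

**(F2)** *Scattered zeros* (Arcangéli et al., 2007). If $u\in H^s(\mathbb R^d)$ has a zero in every ball of radius $h$, then $\|u\|_{L^2}\lesssim h^s\|(-\Delta)^{s/2}u\|_{L^2}$.

**(F3)** *Polynomial reproduction* (Wendland, 2005, Ch. 3). Any sufficiently fine net of $B(x,\rho)$ carries signed measures $\mu_\gamma$, $|\gamma|\le k$, of total variation $\lesssim\rho^{-|\gamma|}$, such that $\mu_\gamma(q)=\partial^\gamma q(x)$ whenever $\deg q\le k$.

**(F4)** *Equivalence.* The measures $P_{\sigma_0^2,\alpha}$, $\alpha\in\mathcal A$, are equivalent, and their relative covariance operators differ from the identity by uniformly bounded Hilbert–Schmidt (HS) operators. Without boundary conditioning, equivalence is due to Zhang (2004). With it, equivalence follows from the Feldman–Hájek theorem, because

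$$|\langle u,v\rangle_\alpha-\langle u,v\rangle_\beta|\lesssim|\alpha-\beta|\,\|u\|_{H^{s-2}}\|v\| \tag{1}$$

and the embedding $H_0\subset H^{s-2}$ is HS for $d\le3$. Uniformity follows from the monotonicity of $K_\alpha$ in $\alpha$.

**(F5)** *Anti-concentration* (Carbery and Wright, 2001). A nonzero polynomial $Z$ of degree at most two in a Gaussian vector satisfies $P\{|Z|\le\tau(\mathbb EZ^2)^{1/2}\}\le C\tau^{1/2}$, where $C$ is absolute.

Away from the origin, $L_\alpha$ has the convolution kernel $L_\alpha(z)=c_{d,s}|z|^{-d-2s}\varrho(\alpha|z|)$. Here $c_{d,s}|z|^{-d-2s}$ is the kernel of $(-\Delta)^s$, and $\varrho$ is the Matérn correlation of smoothness $s+d/2$. In particular, $|\partial^\gamma L_\alpha(z)|\lesssim|z|^{-d-2s-|\gamma|}$, uniformly in $\alpha>0$.

Let $A_i=\{x_j:j\in g(i)\}\cup\{x_i\}$, $h=h_i=i^{-1/d}$, and $\rho=\rho_i=\max_{x\in A_i}|x-x_i|$. For $i>m$, (A1) and (A2) give

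$$R:=\rho/h\asymp m^{1/d},\qquad R^{-\nu-d}\asymp\Theta:=m^{-1-\nu/d}.$$

In both models, let $V_i=\{u\in H_0:u=0\text{ on }\mathcal S_i\}$. Let $N_i$ be the unit vector in $V_{i-1}$ that is orthogonal to $V_i$ and positive at $x_i$. The $N_i$ are orthonormal, and with boundary conditioning they represent the exact standardized residuals. By (F2) and interpolation,

$$\|N_i\|_{H^{s-2}}\lesssim i^{-\min(2,s)/d},\quad\text{which is square summable.} \tag{2}$$

Let $\Pi_i$ and $\Pi_i^-$ be the orthogonal projections in $H$ onto the spans of $K_\alpha(\cdot,x)$ for $x\in A_i$ and $x\in A_i\setminus\{x_i\}$, respectively. Let $\varepsilon_i\in H$ represent the standardized Vecchia residual $e_i^\alpha/\sqrt{v_i^\alpha}$. Both $\varepsilon_i$ and $\Pi_iN_i$ lie in the first span and vanish on $A_i\setminus\{x_i\}$, so $\varepsilon_i=\Pi_iN_i/\|\Pi_iN_i\|$. Our main object is the screening error

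$$w_i=N_i-\Pi_iN_i .$$

### Upper bounds on the screening error

Fix a smooth $\zeta$ that is $0$ on $B_{3/4}$ and $1$ outside $B_1$, and put $\zeta_r=\zeta((\cdot-x_i)/r)$. The first lemma adapts the cut-off argument of Målqvist and Peterseim (2014) to a nonlocal operator.

**Lemma 1.** *For $r\ge h/2$, $\|\zeta_rN_i\|\lesssim(r/h)^{-2s-d/2}$. Also, $\int(1+|z-x_i|/h)|N_i(z)|\,dz\lesssim h^{\nu+d}$.*

*Proof.* Rescale so that $h=1$, $x_i=0$, and $N=N_i$ still has norm one. This replaces $\alpha$ by $\alpha h$. By (F2), the norm on $V_{i-1}$ is uniformly equivalent to the $H^s$ norm.

Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The values of the symbol of $L_{\alpha h}$ at $\omega$ and $\omega-\xi$ differ by at most $C|\xi|\langle\xi\rangle^s\langle\omega\rangle^s\langle\omega-\xi\rangle^s$. Expanding $1-\zeta_r$ in its Fourier transform gives, for $r\ge1$,

$$|\langle\zeta_ru,v\rangle-\langle u,\zeta_rv\rangle|\lesssim r^{-1}\|u\|_{H^s}\|v\|_{H^s}.$$

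Take $u=\zeta_{r/2}N$ and $v=\zeta_rN$, so that $\zeta_ru=v$. Since $\zeta_r^2N\in V_i$ is orthogonal to $N$, we have $\langle u,\zeta_rv\rangle=-\langle(1-\zeta_{r/2})N,\zeta_r^2N\rangle$. The supports on the right are at least $r/4$ apart. The kernel bound therefore gives, for $\mathcal E(r)=\|\zeta_rN\|_{H^s}$,

$$\mathcal E(r)\lesssim r^{-1}\mathcal E(r/2)+r^{-2s-d/2}\|N\|_{L^1(B_r)}.$$

Iterating with $\|N\|_{L^1(B_r)}\lesssim r^{d/2}$ gives $\mathcal E(r)\lesssim r^{-2s}$. Summing over dyadic annuli then shows $\|N\|_{L^1}\lesssim1$. A second iteration gives the first claim. A second summation gives the other, since $2s>1$. ∎

Call $i>m$ *interior* if $\bar B(x_i,2\rho)\subset\mathcal X$. Call $i>m$ *admissible* if it is interior or the model has boundary conditioning. Define

$$[f]=[f]_i=\sum_{j\ge0}2^{-2sj}\|f\|_{x_i,2^j\rho}.$$

**Lemma 2.** *For admissible $i$, $\|w_i\|\lesssim\Theta$. The functional $\langle w_i,\cdot\rangle$ on $H$ has a linear extension $w_i(\cdot)$ to all $f$ with $[f]<\infty$, such that*

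$$|w_i(f)|\lesssim\Theta\rho^{-\nu}[f]. \tag{3}$$

*If $i$ is interior and $f=0$ on $\bar B(x_i,\rho)$, then*

$$w_i(f)=\Big(\int N_i\Big)\int L_\alpha(z-x_i)f(z)\,dz+O(R^{-1}\Theta\rho^{-\nu}[f]). \tag{4}$$

*Proof.* For $r=2^j\rho$, let $f_j=(\zeta_r-\zeta_{2r})f$, so that $\|f_j\|\lesssim r^{d/2}\rho^{-s}\|f\|_{x_i,r}$. By Lemma 1,

$$|\langle\zeta_{r/2}N_i,f_j\rangle|\lesssim R^{-s}h^{\nu+d}r^{-2s}\|f\|_{x_i,r}.$$

The support of $(1-\zeta_{r/2})N_i$ is separated from that of $f_j$. Write their inner product with the kernel $L_\alpha(z-x)$, replace $x$ by $x_i$, and bound the error by the first moment in Lemma 1. Together, these steps give

$$\langle N_i,f_j\rangle=\Big(\int N_i\Big)\int L_\alpha(z-x_i)f_j(z)\,dz+O\big(R^{-1}h^{\nu+d}r^{-2s}\|f\|_{x_i,r}\big). \tag{5}$$

The main term obeys the same bound without the factor $R^{-1}$, and $h^{\nu+d}r^{-2s}\asymp\Theta\rho^{-\nu}2^{-2sj}$.

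The function $w_i$ vanishes on $(\mathcal S_i\cup\mathcal X^c)\cap B(x_i,\rho)$, which is a fine net of that ball. By (F1) and (F3),

$$\|w_i\|_{x_i,r}\lesssim r^\nu\|w_i\|\qquad(r\ge\rho). \tag{6}$$

Also $(1-\zeta_\rho)w_i\in V_i$. Summing (5) gives

$$\|w_i\|^2=\langle N_i,w_i\rangle=\langle N_i,\zeta_\rho w_i\rangle\lesssim\Theta\rho^{-\nu}[w_i]\lesssim\Theta\|w_i\|.$$

Now define $w_i(f)=\langle w_i,(1-\zeta_{2\rho})f\rangle+\sum_{j\ge1}\langle N_i,f_j\rangle$. This satisfies (3). It equals $\langle w_i,f\rangle$ for $f\in H$, because $\zeta_{2\rho}f$ vanishes on $A_i$. Under the conditions of (4), its first term equals $\langle N_i,f_0\rangle$, so (4) follows from (5). ∎

Let

$$G_a(z)=\frac{\Gamma(d/2-a)}{4^a\pi^{d/2}\Gamma(a)}|z|^{2a-d},\qquad G=G_s,\qquad G^{(\alpha)}=\sum_{l\ge0}\binom{-s}{l}\alpha^{2l}G_{s+l}.$$

By the Bessel series for $\nu\notin\mathbb Z$, the stationary Matérn covariance is

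$$G^{(\alpha)}(z)+\sum_{l\ge0}c_l'\,\alpha^{2l-2\nu}|z|^{2l},\qquad\text{with all }c_l'\ne0. \tag{7}$$

Convolution with $G$ times a smooth compactly supported function maps $H^{-s}$ to $H^s$. Let $\bar\mu$ be supported in $\bar B_1$ with $\|\bar\mu\|_{H^{-s}}\lesssim1$, and put $\mu(f)=\bar\mu(f(x+\rho\,\cdot))$. Rescaling by $r$ then shows, for $\rho\le r\lesssim1$,

$$\|G^{(\alpha)}*\mu\|_{x,r}\lesssim r^{2\nu},\qquad\|(G^{(\alpha)}-G)*\mu\|_{x,r}\lesssim r^{2\nu+2}. \tag{8}$$

**Lemma 3.** *Let $x\in\mathcal X$ and $t=t(x)$. On $B(x,t/8)^2$, the function $F_\alpha(z,z')=K_\alpha(z,z')-G^{(\alpha)}(z-z')$ is smooth, and its derivatives of order $j$ are $O(t^{2\nu-j})$. Each derivative at $(x,x)$ is real-analytic in $\alpha\in(0,\infty)$. As $\alpha\to\infty$, it differs from its stationary counterpart by an exponentially small amount.*

*Proof.* Without boundary conditioning, this is (7). Otherwise, let $\tilde G$ be $G^{(\alpha)}$ times a cut-off at scale $t$ that equals $1$ on $B_{t/4}$ and vanishes outside $B_{t/2}$. Write $L_\alpha\tilde G=\delta_0-t^{-d}\eta(\cdot/t)$.

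For large $|\omega|$, the Fourier transform of a cut-off of $G_{s+l}$ is $|\omega|^{-2s-2l}$ plus a rapidly decreasing term. Truncating the series for $G^{(\alpha t)}$ at any order shows that $\hat\eta$ decreases rapidly, uniformly for bounded $\alpha t$. Combined with the kernel bound, this gives $|\partial^\gamma\eta(u)|\lesssim(1+|u|)^{-d-2s}$.

Put $\eta_z=t^{-d}\eta((\cdot-z)/t)$. Since $\tilde G(\cdot-z)\in H_0$ and $\delta_z=L_\alpha\tilde G(\cdot-z)+\eta_z$,

$$F_\alpha(z,z')=\int\eta_z\,\tilde G(\cdot-z')+\langle K_\alpha\eta_z,K_\alpha\eta_{z'}\rangle .$$

By (F1), $\|K_\alpha\partial_z^\gamma\eta_z\|\lesssim t^{\nu-|\gamma|}$. This proves the derivative bounds.

Finally, let $K_z$ be the stationary kernel centered at $z$, and let $\chi\in C_c^\infty(\mathcal X)$ equal $1$ near $x$. The stationary and conditioned kernels differ by the inner product of the projections of $(1-\chi)K_z$ and $(1-\chi)K_{z'}$ onto $H_0^\perp$. These two functions and their derivatives in $z,z'$ are analytic in $\alpha$ and exponentially small. The projection is analytic in $\alpha$ because the inner product is. ∎

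**Lemma 4.** *Let $i$ be admissible and $\tau=\max(t(x_i),\rho)$. For polynomials $q$ of degree at most $k$,*

$$|w_i(q)|\lesssim\Theta\,(\rho/\tau)^{b_1}\,\tau^{-\nu}\sup_{B(x_i,\tau)}|q| .$$

*Proof.* If $t=t(x_i)$ is at most a constant times $\rho$, this follows from (3). Otherwise, take measures $\mu_\gamma$ on $A_i$ as in (F3), and let $f_\gamma=t^{|\gamma|-2\nu}K_\alpha\mu_\gamma$. Then $w_i(f_\gamma)=0$, and $\|f_\gamma\|\lesssim t^{-\nu}$ by (F1).

Let $q_\gamma$ be the degree-$k$ Taylor polynomial of $t^{|\gamma|-2\nu}F_\alpha\mu_\gamma$ at $x_i$. Use (8) and Lemma 3 at scales $r\le t/16$, and (F1) at larger scales. This gives

$$[f_\gamma-q_\gamma]\lesssim(\rho/t)^{2\nu-k}+(\rho/t)^{k+1}+(\rho/t)^{2s}\lesssim(\rho/t)^{\nu+b_1}.$$

By (3), $|w_i(q_\gamma)|\lesssim\Theta(\rho/t)^{b_1}t^{-\nu}$.

It remains to show that the $q_\gamma(x_i+t\,\cdot)$ form a uniformly well-conditioned basis. Derivatives of $G^{(\alpha)}$ of order at most $2k$ vanish at $0$. So, up to $O(\rho/t)$, the derivatives of these polynomials at $0$ form the Gram matrix of the functionals $f\mapsto t^{|\gamma|-\nu}\partial^\gamma f(x_i)$. This matrix is uniformly positive definite, as one sees by testing against $t^\nu(\chi q)((\cdot-x_i)/t)$ for a fixed bump $\chi$ and polynomials $q$. ∎

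### A lower bound on the screening error

Collect the moments of $w_i$ in the vector $M_i=(w_i((\cdot-x_i)^\gamma)/\gamma!)_{|\gamma|\le k+1}$. A vector $M$ of this shape acts at a point $x$ by $M(f)=\sum_\gamma M_\gamma\partial^\gamma f(x)$. If $t(x_i)$ is bounded below, Lemma 4 and (3) give $|M_i|\lesssim\Theta$.

**Lemma 5.** *Let $i$ be interior, with $t(x_i)\ge t_0>0$ and $\rho$ small. Let $\bar\mu$ be as in (8), and suppose that it annihilates polynomials of degree less than $j$, where $0\le j\le k+1$. Put $\mu(f)=\rho^{-j}\bar\mu(f(x_i+\rho\,\cdot))$. Let $D$ be the homogeneous differential operator with $\mu(q)=Dq(x_i)$ for $\deg q\le j$. For $\beta\in\mathcal A$, we have $\|K_\beta\mu\|\lesssim1+\rho^{\nu-j}$ and*

$$w_i(K_\beta\mu)=w_i(G*\mu)+M_i\big(D_{z'}F_\beta(\cdot,x_i)\big)+O\big(\Theta\rho\,(1+\rho^{\nu-j})\big),$$

*with constants that may depend on $t_0$.*

*Proof.* The norm bound follows from (F1) after subtracting a Taylor polynomial of degree $j-1$. Let $\chi$ be a cut-off of radius $t_0/16$ that equals $1$ near $x_i$, and write

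$$K_\beta\mu-G*\mu=\chi\,\{(G^{(\beta)}-G)*\mu\}+\chi F_\beta\mu+(1-\chi)(K_\beta\mu-G*\mu).$$

By (8) and $2s\ge2\nu+2$, the first term has $[\cdot]\lesssim\rho^{2\nu+2-j}\log(1/\rho)$. The second differs from its Taylor polynomial of degree $k+1$ by a function with $[\cdot]\lesssim\rho^{k+2}$. Its Taylor coefficients are those of $D_{z'}F_\beta(\cdot,x_i)$ up to $O(\rho)$. The third vanishes on a fixed ball around $x_i$, and has $[\cdot]\lesssim\rho^{2s}(1+\rho^{\nu-j})$. Now apply (3) and $|M_i|\lesssim\Theta$. ∎

The next lemma is where $s\notin\mathbb Z$ is essential.

**Lemma 6.** *There is a radial $\lambda\in H^{-s}$, supported in $\bar B_1$, that annihilates polynomials of degree less than $2p$ and satisfies $G*\lambda=q+U$. Here $q$ is a radial polynomial of degree at most $2p$, $U$ vanishes on $\bar B_1$, and*

$$c_{d,s}\int U(z)|z|^{-d-2s}dz\ne0 .$$

*Proof.* The distributions $\lambda_j^a=(1-|z|^2)_+^{j-a}/\Gamma(j+1-a)$, $j=0,1,\dots$, are entire in $a$. For $0<a<1$ and $|z|<1$, the Weber–Schafheitlin integral (Watson, 1944, §13.4; see also Biler et al., 2015) gives

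$$G_a*\lambda_j^a(z)=\frac{\Gamma(d/2-a)}{4^a\,\Gamma(d/2)\,j!}\;{}_2F_1(d/2-a,-j;d/2;|z|^2). \tag{9}$$

The right side is a polynomial of degree at most $2j$. Since $\nu\notin\mathbb Z$, the identity continues analytically to $a=s$. The Fourier transform of $\lambda_j^s$ is a multiple of $|\omega|^{\nu-j}J_{j-\nu}(|\omega|)=O(|\omega|^{\nu-j-1/2})$, so $\lambda_j^s\in H^{j-s}$.

Let $\lambda=\sum_{j\le p}c_j\lambda_j^s$, and write

$$\Lambda(u)=\sum_{j\le p}\frac{c_j}{\Gamma(u+j+1-s)}=\frac{\mathcal P(u)}{\Gamma(u+p+1-s)}.$$

Every polynomial $\mathcal P$ of degree at most $p$ arises in this way. By the beta integral, $\lambda(|z|^{2l})$ is a multiple of $\Lambda(l+d/2)$. The density of $\lambda$ at the origin is $\Lambda(0)$. Choose $\mathcal P(u)=\prod_{0\le l<p}(u-l-d/2)$. Then the required moments vanish, and $\Lambda(0)\neq0$ because $s\notin\mathbb Z$.

Both $G*\lambda$ and $q$ grow with exponent less than $2s$, so $(-\Delta)^sU=\lambda$ as distributions. Evaluating at the origin shows that the expression in the statement equals $\Lambda(0)$. ∎

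Let $D=\Delta^{\lfloor k/2\rfloor}$. For $M$ acting at $x$, define

$$\psi_\beta(x,M)=M\big(D_{z'}F_\beta(\cdot,x)\big),\qquad|M|_\circ=|\psi_\alpha(x,M)|+\sum_{l=0}^p\big|M(|\cdot-x|^{2l})\big|.$$

**Lemma 7.** *There is $m_0$ with the following property. Let $m_0\le m=o(n)$ and $\alpha\in\mathcal A$, and let $\mathcal O\subset\mathcal X$ be a closed ball. For some $c>0$ and all large $n$, there is a set $I$ of at least $cn$ indices $i\ge cn$ with $x_i\in\mathcal O$ and $|M_i|_\circ\ge c\,\Theta\rho_i^{b_2}$.*

*Proof.* We first show that $\vartheta_i=h_i^{-\nu-d}\int N_i$ is often bounded away from zero. Take $\varphi\in C_c^\infty(\mathcal O)$ with $\|\varphi\|_{L^2}=1$, and let $\mathcal E_i=\sup\{\int\varphi u:u\in V_i,\|u\|\le1\}$. For large $i$, we have $\mathcal E_i\asymp h_i^s$, with constants independent of $\varphi$. The upper bound is (F2). For the lower bound, place in each cube of a grid of side $h_i$ a bump of width comparable to $h_i$ that avoids $\mathcal S_i$, with height equal to the value of $\varphi$ at its center. The sum $u$ of these bumps has $\int\varphi u\gtrsim1$ and $\|u\|\lesssim h_i^{-s}$.

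Since $\mathcal E_{i-1}^2-\mathcal E_i^2=(\int\varphi N_i)^2$, there is $\delta>0$, independent of $\varphi$, such that $\sum_{\delta n<i\le n}(\int\varphi N_i)^2\ge n^{-2s/d}$. By Lemma 1, $|\vartheta_i|\lesssim1$ and $\int\varphi N_i=h_i^{\nu+d}(\varphi(x_i)\vartheta_i+o(1))$. So for large $n$,

$$\sum_{\delta n<i\le n}\varphi(x_i)^2\vartheta_i^2\gtrsim n,\qquad\text{whereas}\quad\sum_{i\le n}\varphi(x_i)^2\lesssim n .$$

Hence there is $c_*>0$, independent of $\mathcal O$ and $\alpha$, such that at least $cn$ indices $i>\delta n$ have $x_i\in\mathcal O$ and $|\vartheta_i|\ge c_*$. These indices form $I$. On $I$, $\rho\to0$ uniformly.

For $i\in I$, apply Lemma 5 with $\bar\mu=\lambda$, $j=2p$ and $\beta=\alpha$. The left side is $\rho^{-2p}\lambda(w_i(x_i+\rho\,\cdot))$. By (6), the functions $w_i(x_i+\rho\,\cdot)/(\Theta\rho^\nu)$ are bounded in $H^s(B_2)$. They vanish on nets of $B_1$ with mesh $O(1/R)$, so any weak limit $u$ as $R\to\infty$ vanishes on $\bar B_1$. Approximating $u$ by its dilates shows $\lambda(u)=0$. The left side is therefore at most $\eta_m\Theta\rho^{\nu-2p}$ in absolute value, where $\eta_m\to0$ as $m\to\infty$, independently of $\mathcal O$ and $\alpha$.

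On the right side, $G*\mu=\rho^{2\nu-2p}(q+U)((\cdot-x_i)/\rho)$. By (4) and dominated convergence, $U$ contributes

$$R^{-\nu-d}\rho^{\nu-2p}\{\vartheta_i\Lambda(0)+O(R^{-1})+o(1)\}.$$

The polynomial $q$ contributes $O(\rho^{2\nu-4p}|M_i|_\circ)$. If $2p=k$, the term with $F_\alpha$ is a fixed multiple of $\psi_\alpha(x_i,M_i)$. If $2p=k+1$, it is $O(\Theta)=o(\Theta\rho^{\nu-2p})$. The remainder is also $o(\Theta\rho^{\nu-2p})$, since $|\nu-2p|<1$.

Choose $m_0$ so that $\eta_m$ and $R^{-1}$ are small compared with $c_*|\Lambda(0)|$. Then $(1+\rho^{2\nu-4p})|M_i|_\circ\ge c\,\Theta\rho^{\nu-2p}$. For either sign of $\nu-2p$, this is the claim. ∎

### Proof of Propositions 1 and 3

*Step 1: The moments detect a change of range.* Fix $\alpha\in\mathcal A$. Let $\Phi_x$ be the linear map that sends $M$ to the function $\beta\mapsto\psi_\beta(x,M)-\psi_\alpha(x,M)$ on $\mathcal A$. If $\Phi_xM=0$, then $\psi_\beta(x,M)$ is constant on $(0,\infty)$ by analyticity. By (7) and Lemma 3, as $\beta\to\infty$,

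$$\psi_\beta(x,M)=\sum_{l=0}^pc_l''\,\beta^{2l+2\lfloor k/2\rfloor-2\nu}M(|\cdot-x|^{2l})+O(e^{-c\beta}),\qquad c_l''\ne0 .$$

The exponents are distinct and nonzero, so all coefficients and the constant must vanish. Thus the seminorm $|\cdot|_\circ$ vanishes on $\ker\Phi_x$.

The map $x\mapsto\Phi_x$ is continuous, so its rank is maximal on some closed ball $\mathcal O\subset\mathcal X$. The kernel varies continuously there, and

$$\mathcal K=\{(x,M):x\in\mathcal O,\ M\perp\ker\Phi_x,\ |M|=1\}$$

is compact. On $\mathcal K$, $\Phi_xM$ is a nonzero analytic function. The measure of $\{\beta:|\Phi_xM(\beta)|\le\tau\}$ is upper semicontinuous in $(x,M)$ and decreases to zero as $\tau\downarrow0$. By Dini's theorem, it does so uniformly on $\mathcal K$.

Take $I$ from Lemma 7. For $i\in I$, the component of $M_i$ orthogonal to $\ker\Phi_{x_i}$ has norm at least a constant times $\Theta\rho_i^{b_2}$. Given $\eta>0$, Markov's inequality now yields $c_\eta>0$ such that, for all $\beta$ outside a set of measure $\eta$,

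$$|\Phi_{x_i}M_i(\beta)|\ge c_\eta\Theta\rho_i^{b_2}\quad\text{for at least half of the }i\in I. \tag{10}$$

*Step 2: The effects accumulate.* For $i\in I$, use (F3) to choose a measure $\mu_i$ on $A_i\setminus\{x_i\}$ that reproduces $D$ at $x_i$. Then $w_i(K_\alpha\mu_i)=0$. Applying Lemma 5 at $\beta$ and at $\alpha$ gives $\|K_\beta\mu_i\|\lesssim1$ and

$$w_i(K_\beta\mu_i)=\Phi_{x_i}M_i(\beta)+O(\Theta\rho_i).$$

Also $\langle N_i,K_\beta\mu_i\rangle_\beta=\mu_i(N_i)=0$. So (1) and (2) give $\sum_i\langle N_i,K_\beta\mu_i\rangle^2\lesssim1$, and hence

$$\mathcal D_n(\beta):=\sum_{i\in I}\langle\varepsilon_i,K_\beta\mu_i\rangle^2\ge\frac12\sum_{i\in I}w_i(K_\beta\mu_i)^2-C .$$

Since $b_2<1$, whenever (10) holds the last sum is at least a constant times

$$n\Theta^2(m/n)^{2b_2/d}=\big(n^{\kappa(b_2)}/m\big)^{2(d+\nu-b_2)/d}\to\infty .$$

So $\mathcal D_n\to\infty$ in Lebesgue measure on $\mathcal A$.

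*Step 3: Likelihood values separate.* Write $\hat\ell=-\frac n2\log Q$, where $Q(\alpha)=\hat\sigma^2(\alpha)(\prod_iv_i^\alpha)^{1/n}$ is a quadratic form in the data. Work under $P_{\sigma_0^2,\beta}$. The difference $e_i^\alpha-e_i^\beta$ is a linear function of $y_{g(i)}$, and $e_i^\beta$ is independent of $y_{g(i)}$. Applying Cauchy–Schwarz to the covariance of this difference with $\mu_i(y)$ gives

$$\frac{\mathbb E(e_i^\alpha)^2}{\sigma_0^2v_i^\alpha}\ge\frac{v_i^\beta}{v_i^\alpha}+c\,\langle\varepsilon_i,K_\beta\mu_i\rangle^2 ,$$

where the last term is omitted for $i\notin I$. By the arithmetic–geometric mean inequality and $v_i^\alpha\asymp v_i^\beta$,

$$\mathbb E\{Q(\alpha)-Q(\beta)\}\ge c\,n^{-1}\mathcal D_n(\beta)\,\mathbb EQ(\beta).$$

Fix $u>0$. On the event $|\hat\ell(\alpha)-\hat\ell(\beta)|\le u$, we have $|Q(\alpha)-Q(\beta)|\le(e^{2u/n}-1)Q(\beta)$. By Markov's inequality and (F5), for every $a>0$ and large $n$, this event has probability at most $1/a+C(au/\mathcal D_n(\beta))^{1/2}$.

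Every subsequence has a further subsequence along which $\mathcal D_n(\beta)\to\infty$ for almost every $\beta$. Along it, the probability tends to zero, and by (F4) so does the $P_0$-probability. Integrating over $\beta$ and then over $\alpha$ gives

$$\mathbb E_0\operatorname{Leb}\{(\alpha,\beta)\in\mathcal A^2:|\hat\ell(\alpha)-\hat\ell(\beta)|\le u\}\to0 .$$

Therefore, for every $u$,

$$\sup_{a\in\mathbb R}\operatorname{Leb}\{\alpha:a\le\hat\ell(\alpha)\le a+u\}\to0\quad\text{in }P_0\text{-probability}. \tag{11}$$

*Step 4: Conclusion.* By (11), the measure of the likelihood-ratio set tends to zero. For credible sets, fix a small $\eta>0$ and choose $a$ with $\operatorname{Leb}\{\hat\ell>a\}\le\eta\le\operatorname{Leb}\{\hat\ell\ge a\}$. By (11), $\operatorname{Leb}\{\hat\ell>a+u\}\ge\eta/2$ with probability tending to one. The posterior mass of $\{\hat\ell\le a\}$ is then at most $Ce^{-u}/\eta$. Taking $u$ large shows that the credible set has measure at most $\eta$.

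In both cases, $\int_{\mathcal A}P_0(\alpha\in C_n)\,d\alpha=\mathbb E_0\operatorname{Leb}(C_n)\to0$. The subsequence argument and (F4) allow us to replace $P_0$ by $P_{\sigma_0^2,\alpha}$. ∎

### The Vecchia score

Define $T$ on $H$ by $\langle Tu,v\rangle=-\partial_\alpha\langle u,v\rangle_\alpha$, so that $\partial_\alpha K_\alpha(x,x')=\langle TK_\alpha(\cdot,x),K_\alpha(\cdot,x')\rangle$. Let $E:\mathbb R^n\to H$ be the map $c\mapsto\sum_ic_i\varepsilon_i$, and put

$$\hat T=\sum_i(\Pi_iT\Pi_i-\Pi_i^-T\Pi_i^-)=\sum_i\big(\varepsilon_i\otimes\Pi_iT\varepsilon_i+\Pi_i^-T\varepsilon_i\otimes\varepsilon_i\big).$$

We will repeatedly use

$$\Big\|\sum_i\varepsilon_i\otimes u_i\Big\|_{HS}\le\|E\|\Big(\sum_i\|u_i\|^2\Big)^{1/2}. \tag{12}$$

On the span of the $K_\alpha(\cdot,x_i)$, define the linear map $\xi$ by $\xi(K_\alpha(\cdot,x_i))=y_i/\sigma_0$. On symmetric operators on this span, define the linear map $\mathcal W$ by $\mathcal W(u\otimes u)=\xi(u)^2-\|u\|^2$. By (F4), $\mathbb E_0\mathcal W(S)^2\lesssim\|S\|_{HS}^2$, uniformly in $\alpha$. By the Gaussian score formula, the $\alpha$-derivative of the Vecchia log-likelihood at $\sigma_0^2$ is $\hat S(\alpha)=\frac12\mathcal W(\hat T)$.

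**Lemma 8.** *Suppose that $\|E\|\le u_n=o(\sqrt n)$ and $\|\hat T\|_{HS}+|\operatorname{tr}\hat T|\le u_n'=o(n)$ for all $\alpha\in\mathcal A$. Then $\int_{\mathcal A}|\hat\ell'-\hat S|\,d\alpha=O_{P_0}(u_nu_n'/\sqrt n)$.*

*Proof.* Let $Z=\hat\sigma^2/\sigma_0^2$. Since $\operatorname{tr}\hat T=\sum_i\langle T\varepsilon_i,\varepsilon_i\rangle=\sum_i\partial_\alpha\log v_i^\alpha$,

$$\tfrac n2Z'=-(\hat S+\tfrac12\operatorname{tr}\hat T),\qquad\hat\ell'-\hat S=Z^{-1}(1-Z)(\hat S+\tfrac12\operatorname{tr}\hat T).$$

Moreover, $Z-1=\mathcal W(EE^*)/n$ and $\|EE^*\|_{HS}\le\sqrt n\,u_n$. So $Z(\alpha_0)\to1$ in probability, and the first identity makes this convergence uniform in $\alpha$. Now apply Cauchy–Schwarz to the second identity. ∎

### Proof of Proposition 2

We first show that, uniformly in $\alpha$,

$$\delta_n^2:=\sup_{\|f\|\le1}\sum_i\langle\varepsilon_i-N_i,f\rangle^2\to0 .$$

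The terms with $i\le m$ vanish. Consider a block $N<i\le\min(2N,n)$ with $N\ge m$, on which $\rho_i\asymp\rho:=(m/N)^{1/d}$. Choose disjoint balls $B^i$ centered at $x_i$, with volume comparable to $1/N$. For $x\in B^i$, split $f=(f-q_x)+q_x$, with $q_x$ as in (F1). Since $t(x)\lesssim\max(t(x_i),\rho_i)$ and $\nu+b_1\le k+1$, (3) and Lemma 4 give

$$w_i(f)^2\lesssim\Theta^2\rho^{-2\nu}[f-q_x]_i^2+\Theta^2\rho^{2b_1}\sum_{|\gamma|\le k}t(x)^{2|\gamma|-2k-2}|\partial^\gamma f(x)|^2 .$$

The last sum is read as zero for $x\notin\mathcal X$. By Hardy's inequality (Grisvard, 1985, Theorem 1.4.4.4), its integral over $\mathcal X$ is at most $C\|f\|_{H^{k+1}}^2\lesssim1$. For the first term, Plancherel's theorem in $x$ gives

$$\int\|(f-q_x)(x+r\,\cdot)\|_{H^s(B_3)}^2dx\lesssim\int|\hat f(\omega)|^2\big(|r\omega|^{2k+2}+|r\omega|^{2s}\big)d\omega\lesssim r^{2k+2}+r^{2s}.$$

Average over $x\in B^i$, sum over the block, and apply Minkowski's inequality to the series defining $[\cdot]$. This shows that the block contributes at most $CN\Theta^2\rho^{2b_1}$ to $\sum_iw_i(f)^2$. Summing over dyadic blocks gives

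$$\sum_iw_i(f)^2\lesssim n\Theta^2(m/n)^{2b_1/d}=\big(n^{\kappa(b_1)}/m\big)^{2(d+\nu-b_1)/d}\to0 .$$

Since $\varepsilon_i=(1+O(\Theta^2))(N_i-w_i)$ and the $N_i$ are orthonormal, $\delta_n\to0$.

It follows that $\|E\|\le1+\delta_n$ and $\sum_i\|T(\varepsilon_i-N_i)\|^2\le\delta_n^2\|T\|_{HS}^2$. By (1), $\|T\|_{HS}\lesssim1$ and $\|TN_i\|\lesssim\|N_i\|_{H^{s-2}}$. With (2), this gives

$$\sum_{i>m}\|T\varepsilon_i\|^2\to0,\qquad|\operatorname{tr}\hat T|\le\sum_i\|T\varepsilon_i\|=o(\sqrt n).$$

By (12), the terms of $\hat T$ with $i>m$ have a sum that tends to zero in HS norm. The remaining terms sum to a compression of $T$, and give the exact score $S_m$ of $y_1,\dots,y_m$. So Lemma 8 yields $\int|\hat\ell'-S_m|\to0$ in probability. The same argument with $N_i$ in place of $\varepsilon_i$ yields $\int|\ell'-S_m|\to0$. This proves the uniform convergence, and hence the claim about the posteriors.

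Finally, $\int S_m^2=O_{P_0}(1)$. So $|\hat\ell(\alpha)-\hat\ell(\beta)|\le O_{P_0}(1)|\alpha-\beta|^{1/2}+o_{P_0}(1)$ uniformly, which bounds the length of the likelihood-ratio set from below. ∎

Assumption (A3) was used only to bound $\delta_n$. The KL divergence equals $-\sum_i\log\|\Pi_iN_i\|$, so $\delta_n^2\le\sum_i2(1-\|\Pi_iN_i\|)\le2\,\mathrm{KL}$. This justifies the remark after Proposition 2.

### Proof of Proposition 4

Write $\tilde O$ for bounds that hold up to factors $n^{o(1)}$, uniformly in $i$ and $\alpha$. Thus $\rho=\tilde O(h)$. Identify a measure $\mu$ on $A_i$ with $K_\alpha\mu$, and regard $\varepsilon_i=\varepsilon_i^\alpha$ as such a measure. Testing against bumps of width comparable to $h$ shows that $\mu$ has total variation $\tilde O(h^{-1/2})\|\mu\|$. Also $|\mu(1)|\lesssim\|\mu\|$.

*Step 1: Masses.* Let $x_i'$ be the nearest earlier input to $x_i$. Put $a_1=0$ and $a_i=\varepsilon_i^{\alpha_0}(|\cdot-x_i'|)=\tilde O(h^{1/2})$. Since $\varepsilon_i$ annihilates $e^{-\alpha|\cdot-x_i'|}$,

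$$\varepsilon_i(1)=\alpha\,\varepsilon_i(|\cdot-x_i'|)+\tilde O(h^{3/2})=\tilde O(h^{1/2}).$$

The kernel $K_\alpha-K_{\alpha_0}$ is a constant plus $O(|x-x'|^2)$. So the covariances of $\varepsilon_i^\alpha$ with any $\mu$ on $A_i$ under the two parameters differ by $\tilde O(h^{1/2})\|\mu\|$. Write $\varepsilon_i^\alpha=c\,\varepsilon_i^{\alpha_0}+\mu$, with $c>0$ and $\mu$ on $A_i\setminus\{x_i\}$. Applying the last bound to $\mu$ and to $\varepsilon_i^\alpha$ shows that $\|\mu\|$ and $|c-1|$ are $\tilde O(h^{1/2})$. Therefore

$$\varepsilon_i(1)=\alpha a_i+\tilde O(h). \tag{13}$$

Set $W_n=\sum_ia_i^2=\tilde O(n^{1/2})$ and $\omega_i=a_i^2/W_n$.

Let $i\ge\sqrt n$ be interior, and let $q$ be $1$ or a coordinate of $\cdot-x_i$. Multiply $q$ by a fixed cut-off that equals $1$ near $\bar{\mathcal X}$. Lemmas 1 and 2 then give

$$\|\Pi_iN_i\|\,\varepsilon_i(q)=-w_i(q)+O(\Theta\rho^{5/2}). \tag{14}$$

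In the present model, $|M_i|_\circ\asymp|w_i(1)|$. So Lemma 7, (13) and (14) give $W_n\gtrsim n\Theta^2(m/n)^{1/2}=n^{1/2}m^{-2}$.

*Step 2: The rest of each residual is negligible.* Let $\varepsilon_i^\circ=\varepsilon_i-\varepsilon_i(1)\delta_{x_i}$, and define $E^\circ$ from these as $E$ is defined from the $\varepsilon_i$. We claim that $\|E^\circ\|^2=o(W_n)$.

The first moments $\mathbf m_i=\varepsilon_i(\cdot-x_i)$ are always $\tilde O(h^{1/2})$. For interior $i\ge\sqrt n$, they are $o(\Theta\rho^{1/2})$. To see this, apply Lemma 5 with $\bar\mu=\partial_1\lambda_1^s$, $j=1$ and $\beta=\alpha$. By (9), $G*\bar\mu=cz_1+U$, where $c\ne0$ and $U$ is odd and vanishes on $\bar B_1$. The main term of (4) vanishes for $U$. As in Lemma 7, and since $m\to\infty$, every term other than $c\rho^{-1}w_i((\cdot-x_i)_1)$ is $o(\Theta\rho^{-1/2})$. The same holds for the second coordinate, and (14) transfers the bound to $\mathbf m_i$.

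Let $\|f\|\le1$, and use dyadic blocks and balls $B^i$ as in the previous proof. Let $q_x$ now be the first-order Taylor polynomial of $f$, which exists for almost every $x$. Then $\varepsilon_i^\circ(f)=\mathbf m_i\cdot\nabla f(x)+\varepsilon_i^\circ(f-q_x)$. Since $s=3/2$, Plancherel's theorem and Sobolev embedding give $\int\sup_{B(x,r)}|f-q_x|^2dx\lesssim r^3$. Averaging over $x\in B^i$ gives, for each block,

$$\sum_i\varepsilon_i^\circ(f)^2\lesssim\tilde O(1)+N\sum_i|\mathbf m_i|^2\int_{B^i}|\nabla f|^2 .$$

We sum over blocks and distinguish three kinds of indices.

- Indices $i<\sqrt n$ contribute $\tilde O(n^{1/4})$.
- Non-interior indices lie in a boundary strip of width $\tilde O(h)$. On this strip, $\int|\nabla f|^2=\tilde O(h^{1/2})$, because $H^{1/2}\subset L^4$. They also contribute $\tilde O(n^{1/4})$.
- The remaining indices contribute $o(n^{1/2}m^{-2})$.

This proves the claim. With (13), it also gives $\|E\|=\tilde O(n^{1/4})$.

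*Step 3: The score.* We have $\partial_\alpha K_\alpha=-1/(2\pi\alpha^2)+O(|x-x'|^2)$. So for $\mu$ on $A_i$,

$$\langle T\varepsilon_i,\mu\rangle=-\frac{\varepsilon_i(1)\mu(1)}{2\pi\alpha^2}+\tilde O(h)\|\mu\|,\qquad\frac{\mu(1)}{2\pi\alpha}=\langle\delta_{x_i},\mu\rangle+\tilde O(h^{1/2})\|\mu\| .$$

Also $\|\delta_{x_i}-\Pi_i^-\delta_{x_i}\|\lesssim h^{1/2}$. Hence $\Pi_iT\varepsilon_i$ and $\Pi_i^-T\varepsilon_i$ both equal $-a_i\delta_{x_i}+\tilde O(h)$ in norm, and $\operatorname{tr}\hat T=\tilde O(n^{1/2})$. Using (13), and (12) for both $E$ and $E^\circ$, we obtain

$$\Big\|\hat T+2\alpha\sum_ia_i^2\,\delta_{x_i}\otimes\delta_{x_i}\Big\|_{HS}\lesssim\|E^\circ\|W_n^{1/2}+\tilde O(n^{1/4})=o(W_n).$$

Therefore $\hat S(\alpha)=W_n\{1/(2\pi)-\alpha Y_n/\sigma_0^2\}+o(W_n)$ in $L^2(P_0)$, uniformly in $\alpha$. By Lemma 8, $\int|\hat\ell'-\hat S|=O_{P_0}(n^{1/4+o(1)})=o_{P_0}(W_n)$. Integrating in $\alpha$ proves the expansion.

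*Step 4: Coverage.* The covariance is bounded below on $\mathcal X^2$, so

$$\operatorname{var}_0Y_n=2\sigma_0^4\sum_{i,j}\omega_i\omega_jK_{\alpha_0}(x_i,x_j)^2$$

is bounded away from zero. By (F5), $Y_n$ stays away, in probability, from both $0$ and its mean $\sigma_0^2/(2\pi\alpha_0)$. The first fact makes the quadratic in the expansion strongly concave, so $C_n$ shrinks to its maximizer on $\mathcal A$. The second keeps that maximizer away from any interior $\alpha_0$. ∎
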